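# Facets of the linear ordering polytope without short cycles

Claude

*Autonomous unpublished manuscript*

We study how long the shortest cycle in the support of a nontrivial facet of the linear ordering polytope $P^n_{LO}$ can be. A degree condition of Grötschel, Jünger and Reinelt forces an undirected cycle of length at most $2\log_2 n$. We show that this is best possible up to a constant factor: for large $n$ there are facets with 0/1 coefficients whose support is cubic and has girth at least $\frac15\log_2 n$. For $n\ge14$ we also give explicit facets in which every dicycle is longer than $\sqrt{4n/3}-5$. These are defined by $\{0,\frac12\}$-cuts of the 3-dicycle relaxation, and we prove that every nontrivial facet defined by such a cut has a dicycle shorter than $2\sqrt n$.

*Key words:* Linear Ordering Polytope, Facets, Girth, Möbius Ladders, $\{0,\frac12\}$-Cuts.

## 1. Introduction and notation

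This paper starts from a negative result of Grötschel, Jünger and Reinelt (1985b), cited below as GJR. Dicycles of any length, and arbitrary subdivisions of fences, give facets of the acyclic subgraph polytope, cf. Grötschel, Jünger and Reinelt (1985a). GJR show that long dicycles and proper subdivisions do not give facets of the linear ordering polytope. All their nontrivial facets are assembled from dicycles of length three or four. We ask how far this can be pushed. Must every nontrivial facet contain a short dicycle, or at least a short undirected cycle?

Let $D_n=(V,A_n)$ be the complete digraph on $n$ nodes. A linear ordering of $V$ is represented by the vector $x\in\{0,1\}^{A_n}$ with $x_{ij}=1$ exactly when $i$ precedes $j$. An arc $(i,j)$ with $x_{ij}=0$ is *backward*. The polytope $P^n_{LO}$ is the convex hull of these vectors. It satisfies

$$x_{ij}+x_{ji}=1,\qquad x_{ij}\ge0,\qquad x_{ij}+x_{jk}+x_{ki}\le2\qquad(i,j,k\text{ distinct}).\tag{1.1}$$

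By GJR, the equations describe its affine hull, and the inequalities define facets, the *trivial* and the *3-dicycle* facets. We call all other facets *proper*. A *root* of a face is an ordering whose vector lies on it. We write $x(A)=\sum_{e\in A}x_e$ and $y_{ij}=1-x_{ij}$.

By means of the equations, every facet can be written as $a^Tx\le a_0$ with $a\ge0$ and $a_{ij}a_{ji}=0$ for all $i\ne j$. This *normal form* is unique up to a positive factor. The *support* of the facet consists of the arcs with $a_{ij}>0$ and their endnodes. Its *girth* is the length of a shortest cycle when directions are ignored. Its *digirth* is the length of a shortest dicycle.

Following Caprara and Fischetti (1996), an integral inequality $b^Tx\le b_0$ is a *$\{0,\frac12\}$-cut* if $2b^Tx\le2b_0+1$ is a sum of inequalities from (1.1) and integer multiples of the equations. We allow an inequality to be used repeatedly.

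We prove that the largest girth of a nontrivial facet of $P^n_{LO}$ is $\Theta(\log n)$. We also prove that the largest digirth of a nontrivial facet defined by a $\{0,\frac12\}$-cut is $\Theta(\sqrt n)$. Both lower bounds come from one new class of facets, the *braided ladders*. The precise bounds are collected in Theorem (3.6).

Many facets have been found since 1985. The generalized fences of Leung and Lee (1994), Koppen (1995) and Doignon, Fiorini and Joret (2006) all contain 4-dicycles. Further constructions are due to Bolotashvili, Kovalev and Girlich (1999) and Fiorini (2006b). The closest work is that of Fiorini (2006a), who views Möbius ladder inequalities as $\{0,\frac12\}$-cuts and obtains facets from every nonorientable surface. We use the same parity argument for validity, but control cycle lengths instead of topology. We know of no earlier nontrivial facet whose digirth exceeds four.

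## 2. Upper bounds, valid inequalities

We begin with two properties of proper facets.

**(2.1) Lemma.** *Every proper facet of $P^n_{LO}$ satisfies the following.*

(a) *Each arc of $D_n$ is backward in some root. Each dicycle of $D_n$ of length at least three has two or more backward arcs in some root.*

(b) *Each node of the support has an entering arc, a leaving arc, and total degree at least three.*

**Proof.** The facet lies in no trivial facet and in no 3-dicycle facet. This gives (a) for arcs and 3-dicycles. Three nodes of a longer dicycle $C$, taken in their cyclic order, form a 3-dicycle. If one of its arcs is backward, so is some arc of the corresponding portion of $C$. This proves (a).

Suppose that a node of the support has no entering arc. Then its leaving arcs are forward in every root, since otherwise moving the node to the front would increase $a^Tx$. This contradicts (a). Nodes without leaving arcs are excluded in the same way. Finally, Corollary (3.6) of GJR states that a facet whose support has a node of indegree and outdegree one is a 3-dicycle facet. □

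In particular, every nontrivial facet has finite girth and digirth. The usual Moore bound now applies.

**(2.2) Corollary.** *Every nontrivial facet of $P^n_{LO}$ has girth at most $2\log_2n$.*

**Proof.** This holds for the 3-dicycle facets. Consider a proper facet of girth $g$ and put $r=\lfloor(g-1)/2\rfloor$. The paths of length at most $r$ starting at a fixed node of the support have distinct ends. Hence $n\ge1+3(2^r-1)\ge2^{r+1}\ge2^{g/2}$. □

**(2.3) Theorem.** *If a proper facet of $P^n_{LO}$ is defined by a $\{0,\frac12\}$-cut and has digirth $g$, then $n\ge g(g+2)/4$.*

**Proof.** Bring the cut into normal form $a^Tx\le a_0$ without rescaling, so that $a$ is integral. The slack of a trivial inequality is some $y_e$, and the slack of a 3-dicycle inequality is $y(C)-1$. On the affine hull we therefore have an identity

$$2(a_0-a^Tx)+1=\sum_{C\in\mathcal C}\bigl(y(C)-1\bigr)+\sum_{e\in S}y_e+c,\tag{2.4}$$

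where $\mathcal C$ is a multiset of dicycles of length at least three, $S$ is a multiset of arcs, and $c\ge0$ is an integer. Among all such identities choose one with the fewest occurrences of arcs.

No two opposite arcs occur, because they could be cancelled as follows.

- If both are in $S$, delete them and increase $c$ by one.
- If one is in $S$ and the other on $C\in\mathcal C$, delete these two terms and put the remaining arcs of $C$ into $S$.
- If they lie on two members of $\mathcal C$, the remaining arcs of these members decompose into $r\ge1$ dicycles. Use these instead, increase $c$ by $r-1$, and discard any 2-dicycles, whose terms vanish.

Comparing linear parts in (2.4), we see that every arc $e$ occurs exactly $2a_e$ times. In particular, the members of $\mathcal C$ lie in the support.

At a root, the left side of (2.4) is one and all terms on the right are nonnegative integers. So at most one term is positive. By (2.1)(a), each term belonging to $\mathcal C$ or $S$ is positive at some root. Hence $S$ contains no arc twice, and every arc of the support lies on a member of $\mathcal C$. By (2.1)(b), every node of the support lies on at least two members.

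We claim that two members $C,C'$ share at most two nodes. Suppose they share three. If they visit these in the same cyclic order, take a root in which the corresponding 3-dicycle has two backward arcs. Both terms are then positive, a contradiction. If they visit them in opposite cyclic orders, then one of the two terms is positive in every ordering. No other term can be positive at a root, so $\mathcal C=\{C,C'\}$ and $S=\emptyset$. Since every arc occurs an even number of times, $C=C'$, again a contradiction.

A member of $\mathcal C$ has at least $g$ nodes, so it meets at least $g/2$ other members. Counting the nodes of $\lceil g/2\rceil$ members one after the other gives

$$n\ge\sum_{i=0}^{\lceil g/2\rceil-1}(g-2i)\ge\frac{g(g+2)}4.\qquad\square$$

The simple 3-fence, with $g=4$ and $n=6$, attains this bound.

We now introduce the digraphs used for the lower bounds. Let $h,K,m$ be positive integers with $T:=hK\ge2$. Divide $\mathbb Z$ into *blocks* $B_q=\{hq,\dots,hq+h-1\}$. Let $\pi:\mathbb Z\to\mathbb Z$ be a bijection such that

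$$\pi(B_q)=B_{q+m},\qquad\pi(t+T)=\pi(t)+T\qquad\text{for all }q,t.\tag{2.5}$$

Note that $\pi(t)>t$. Take $2T$ nodes $u_t,w_t$, with subscripts read modulo $T$. The arc set $M=M(\pi)$ consists of the following $3T$ arcs, each with a *span*:

- the *short pickets* $s_t=(w_t,u_t)$, of span $0$;
- the *long pickets* $e_t=(w_{t-1},u_t)$, of span $1$;
- the *pales* $p_t=(u_t,w_{\pi(t)})$, of span $\pi(t)-t$.

The pickets form an undirected Hamiltonian cycle, and the pales form a perfect matching.

The total span of a closed directed walk, divided by $T$, is a positive integer, its *winding number*. A closed directed walk of winding number one is a dicycle, since it cannot split into two closed walks.

A directed walk is *alternating* if its pickets are alternately short and long. For closed walks this is meant cyclically. After $e_t$, an alternating walk has to visit

$$u_t,\ w_{\pi(t)},\ u_{\pi(t)},\ w_{\pi^2(t)},$$

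and then uses $e_{\rho(t)}$, where $\rho(t):=\pi^2(t)+1$. We call these four nodes the *segment* starting at $t$, and the middle two its *inner* nodes.

We say that $M$ is a *braided ladder* if the following holds.

(2.6) $M$ contains no 2-dicycle.

(2.7) Every long picket $e_t$ lies on an alternating dicycle, denoted by $Z_t$.

(2.8) A dicycle has winding number one if and only if it is alternating.

The underlying graph is then simple, cubic and bipartite. For $h=1$ and $K=2m+1\ge5$ one obtains the Möbius ladders of Theorem (3.11) of GJR that consist of $K$ dicycles.

An alternating dicycle is determined by any one of its pickets. Thus $Z_t=Z_{\rho(t)}$, and each picket lies on exactly one alternating dicycle. The pale $p_t$ lies on exactly two, namely $Z_t$ and $Z_{\pi^{-1}(t)}$. These are different because they enter $u_t$ by different arcs.

Let $k$ be the number of alternating dicycles. Call $F\subseteq M$ *optimal* if $M\setminus F$ is acyclic and $|F|=(k+1)/2$. For $r\in\mathbb Z$ put

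$$F_r=\{e_r\}\cup\{p_t\mid t<r\le\pi(t)\}.$$

**(2.9) Lemma.** *Let $M$ be a braided ladder.*

(a) *The number of times a closed directed walk uses an arc of $F_r$ equals its winding number.*

(b) *The number $k$ is odd, and $(F_r\setminus\{e_r\})\cup\{f\}$ is optimal for every arc $f$ of $Z_r$.*

(c) *The following inequality is a $\{0,\frac12\}$-cut, and hence is valid:*

$$x(M)\le|M|-\frac{k+1}2.\tag{2.10}$$

**Proof.** Each arc lies on an alternating dicycle, so its span is less than $T$. It follows that $F_r$ is the set of backward arcs of $M$ in the ordering

$$\langle w_r,u_r,w_{r+1},u_{r+1},\dots,w_{r+T-1},u_{r+T-1}\rangle.\tag{2.11}$$

With these subscripts, a forward arc increases the subscript by its span, and a backward arc changes it by its span minus $T$. This proves (a).

Each alternating dicycle meets $F_r$ once. Counting incidences gives $k=1+2(|F_r|-1)$, so $|F_r|=(k+1)/2$. A dicycle avoiding $F_r\setminus\{e_r\}$ contains $e_r$ and has winding number one. By (2.8) it is $Z_r$. This proves (b).

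Each inequality $x(C)\le|C|-1$ for a dicycle $C$ is a sum of 3-dicycle inequalities and integer multiples of equations. Add these inequalities for the $k$ alternating dicycles, together with $x_e\le1$ for every picket $e$. The result is $2x(M)\le2|M|-k$, which gives (c). □

## 3. Facets of $P^n_{LO}$

We first prove that (2.10) defines a facet for every braided ladder. Afterwards we construct braided ladders without short cycles.

Call two nodes *independent* if, for some optimal $F$, there is no dipath in $M\setminus F$ from either of them to the other. For nodes $v,v'$ of a dicycle $C$, let $C[v,v']$ be the dipath from $v$ to $v'$ along $C$.

**(3.1) Lemma.** *In a braided ladder, let $p=(u,w)$ be a pale on the two different alternating dicycles $C$ and $Z_r$. Let $p'=(u',w')$ be the arc of $F_r$ on $C$. Then*

(a) *$u$ is independent of every node of $C[w,u']$ other than $w$;*

(b) *$w$ is independent of every node of $C[w',u]$ other than $u$.*

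**Proof.** The picket $e_r$ is not on $C$, and it is the only arc of $F_r$ on $Z_r$. So $p'$ is a pale different from $p$. We use the optimal set $F=(F_r\setminus\{e_r\})\cup\{p\}$, which contains both $p$ and $p'$.

Let $v\ne w$ be on $C[w,u']$. No arc of $M\setminus F$ leaves $u$. Suppose that $M\setminus F$ contains a dipath $P$ from $v$ to $u$. The closed walk formed by $C[u,v]$ and $P$ uses $e_r$ at most once and uses no other arc of $F_r$. By (2.9)(a) and (2.8) it is an alternating dicycle. It contains the picket of $C$ leaving $w$, so it equals $C$. But then $P$ contains $p'$, a contradiction.

For (b), no arc of $M\setminus F$ enters $w$. Let $v\ne u$ be on $C[w',u]$. A dipath from $w$ to $v$ in $M\setminus F$, followed by $C[v,w]$, would likewise be an alternating dicycle. It would contain the picket of $C$ entering $u$ and hence equal $C$. The dipath would then contain $p'$, which is impossible. □

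**(3.2) Theorem.** *For every braided ladder $M$ on $2T$ nodes and every $n\ge2T$, inequality (2.10) defines a facet of $P^n_{LO}$.*

**Proof.** By the Trivial-Lifting Lemma (3.1) of GJR, a facet defining inequality remains facet defining when nodes with zero coefficients are added. So let $n=2T$. The main step is to show that any two nonadjacent nodes are independent.

First let $v,v'$ lie on no common alternating dicycle. They are not the ends of a short picket, so we may write their subscripts as $r,r'$ with $r<r'<r+T$. By (2.11), a dipath between them in $M\setminus F_r$ must run from $v$ to $v'$ and have span $r'-r$. A dipath between them in $M\setminus F_{r'}$ must run from $v'$ to $v$ and have span $r+T-r'$. If both existed, they would form a closed walk of winding number one, that is, an alternating dicycle through $v$ and $v'$. Hence $v$ and $v'$ are independent.

Now consider pairs on an alternating dicycle $C=Z_t$. The pales of the segment starting at $t$ are $p_t$ and $p_{\pi(t)}$. The other alternating dicycles through these pales are, respectively,

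$$Z_{\pi^{-1}(t)}=Z_{\pi(t)+1}\qquad\text{and}\qquad Z_{\pi(t)}=Z_{\pi^3(t)+1}.$$

We apply Lemma (3.1) once for each node of the segment.

(1) Take $p=p_t$ and $r=\pi(t)+1$. Then $p'=p_{\pi(t)}$. By (3.1)(b), $w_{\pi(t)}$ is independent of all other nodes of $C$, except possibly its two neighbours on $C$.

(2) Take $p=p_{\pi(t)}$ and $r=\pi(t)$. Then $p'=p_t$. By (3.1)(a), the same holds for $u_{\pi(t)}$.

As the segment was arbitrary, this settles all nonadjacent pairs on $C$ that contain an inner node. If $C$ has only one segment, we are done with $C$. Otherwise let $t^-=\rho^{-1}(t)$ and $t^+=\rho(t)$.

(3) Take $p=p_t$ and $r=\pi^{-1}(t)$. By (2.5),
$$t^-=\pi^{-2}(t-1)<r\le t-1=\pi^2(t^-).$$
So $p'$ is one of the two pales of the preceding segment. By (3.1)(a), $u_t$ is independent of all other nodes of $C$, except possibly its neighbours on $C$ and the inner nodes of that segment.

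(4) Take $p=p_{\pi(t)}$ and $r=\pi^3(t)+1$. By (2.5), $t^+<r\le\pi^2(t^+)$. So $p'$ is one of the two pales of the following segment. By (3.1)(b), $w_{\pi^2(t)}$ is independent of all other nodes of $C$, except possibly its neighbours on $C$ and the inner nodes of that segment.

The inner nodes left over in (3) and (4) were dealt with in (1) and (2). Thus all nonadjacent pairs are independent.

We finish with the exchange argument that GJR use for Möbius ladders. If $F$ is optimal, every topological ordering of $M\setminus F$ is a root, and by (2.10) its backward arcs in $M$ are exactly those of $F$. So the face defined by (2.10) is nonempty. It is not the whole polytope: we have $k\le T$, hence $k+1<|M|$, and the reverse of a root is not a root.

Suppose that $b^Tx$ is constant on the roots, and put $c_{ij}=b_{ij}-b_{ji}$. Two independent nodes $i,j$ are consecutive in some topological ordering of a suitable $M\setminus F$, and interchanging them gives another such ordering. Hence $c_{ij}=0$ for all nonadjacent $i,j$. On the affine hull, $b^Tx$ therefore equals $\sum_{e\in M}c_ex_e$ plus a constant.

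It follows that $c(F)$ is the same for all optimal $F$. By (2.9)(b), $c$ is constant on each alternating dicycle. At any node, each of the two pickets shares an alternating dicycle with the pale. Since $M$ is connected, $c$ is constant on $M$. Thus $b^Tx$ is a multiple of $x(M)$ plus a constant on the affine hull, and the face is a facet. □

For the first construction we shift each block by three places and reverse it.

**(3.3) Theorem.** *Let $h\ge1$, $m=3$, $K=6h+1$, and*

$$\pi(hq+j)=h(q+3)+(h-1-j)\qquad(q\in\mathbb Z,\ 0\le j<h).$$

*Then $M(\pi)$ is a braided ladder of digirth $4h$. The inequality $x(M(\pi))\le18h^2-1$ defines a facet of $P^n_{LO}$ for all $n\ge2h(6h+1)$.*

**Proof.** We have $\pi^2(t)=t+6h$, so $\rho(t)=t+K$. The alternating walk starting with $e_t$ closes after $h$ segments and has total span $hK=T$. It is therefore a dicycle of length $4h$ and winding number one. There are $k=T/h=K$ such dicycles.

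Any dicycle is a cyclic sequence of moves from $u_t$ to $u_{\pi(t)+\varepsilon}$. A move consists of a pale and a picket, with $\varepsilon=0$ for a short picket and $\varepsilon=1$ for a long one. Write $t=hq+j$ as $(q,j)$. If $j=0$ and $\varepsilon=1$, the move leads to $(q+4,0)$, and we call it a *carry*. Every other move is *ordinary* and leads to $(q+3,\,h-1-j+\varepsilon)$. A dicycle with $\alpha$ ordinary moves, $\gamma$ carries and winding number $\omega$ satisfies

$$3\alpha+4\gamma=\omega(6h+1).$$

If $\omega\ge2$, its length $2(\alpha+\gamma)$ is at least $6h+1$.

Let $\omega=1$. Then $\gamma\ge1$, and $\alpha$ is odd and at most $2h-1$. So some maximal run of ordinary moves has odd length $2l+1$, with $l\le h-1$. This run is preceded and followed by a carry, so it starts and ends with $j=0$. If $\varepsilon_0,\dots,\varepsilon_{2l}$ describe its moves, then

$$0=h-1+\varepsilon_0-\varepsilon_1+\varepsilon_2-\dots+\varepsilon_{2l}\ge h-1-l.$$

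Hence $l=h-1$ and $(\varepsilon_0,\dots,\varepsilon_{2l})=(0,1,0,\dots,1,0)$. Moreover $\alpha=2h-1$ and $\gamma=1$. The single carry has $\varepsilon=1$, so the dicycle is alternating.

This proves (2.6)–(2.8) and the value of the digirth. Finally, $|M|-(k+1)/2=3h(6h+1)-(3h+1)=18h^2-1$, and Theorem (3.2) applies. □

To exclude short undirected cycles as well, we let $\pi$ act differently on different blocks. Let $d\ge12$ be a multiple of six, and put

$$R=2\cdot9^d,\qquad h=11R,\qquad\Omega=\mathbb Z_d\times\{1,\dots,h\}.$$

The *level* of $(i,j)\in\Omega$ is $i$. Given permutations $\sigma_i$ of $\{1,\dots,h\}$ for $i\in\mathbb Z_d$, define two permutations of $\Omega$ by

$$\bar\pi(i,j)=(i+1,\sigma_i(j)),\qquad\bar\rho(i,j)=\begin{cases}(i+2,j)&\text{if }j\ne1,\\(i+3,1)&\text{if }j=1.\end{cases}$$

Let $Q$ be the simple 4-regular graph on $\Omega$ with the *$\pi$-edges* $\{v,\bar\pi(v)\}$ and the *$\rho$-edges* $\{v,\bar\rho(v)\}$. The $\rho$-edges form disjoint *$\rho$-cycles* of lengths $d/2$ and $d/3$. Along each of them the level increments add up to $d$. A cycle of $Q$ is *bad* if it contains a $\pi$-edge and has length at most $2d$.

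The first step of the next proof follows the idea of Erdős and Sachs (1963) of exchanging distant edges.

**(3.4) Lemma.** *The $\sigma_i$ can be chosen so that $Q$ has no bad cycle and every product $\sigma_{i+1}\sigma_i$, $i\in\mathbb Z_d$, is an $h$-cycle.*

**Proof.** A *switch* at level $i$ replaces $\sigma_i$ by $\sigma_i\circ(j\ j')$. With $v=(i,j)$ and $v'=(i,j')$, it replaces the edges $\{v,\bar\pi(v)\}$, $\{v',\bar\pi(v')\}$ by $\{v,\bar\pi(v')\}$, $\{v',\bar\pi(v)\}$. Call the pair $j,j'$ *safe* if $v$ and $v'$ have distance greater than $2d$ in $Q$. Fewer than $R$ nodes lie within distance $2d$ of a given node.

Suppose that after a safe switch some bad cycle uses a new edge. Deleting the new edges from this cycle leaves one or two paths. Neither joins $\{v,\bar\pi(v)\}$ to $\{v',\bar\pi(v')\}$, since otherwise $v$ and $v'$ would have had distance at most $2d$. So there are two paths, and one of them joins $v$ to $\bar\pi(v)$. Together with the old edge it formed a strictly shorter bad cycle before the switch. Thus *every bad cycle created by a safe switch is longer than some old bad cycle.*

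*Step 1.* Start with arbitrary $\sigma_i$. While bad cycles exist, remove a $\pi$-edge of a shortest one by a safe switch. This lowers the number of bad cycles of that length and creates no shorter ones. Eventually none remain. All later switches will be safe, so none reappear.

*Step 2.* For $i=1,\dots,d-1$ in turn, we use switches at level $i$ to make $\sigma_{i-1}\sigma_i$, and hence its conjugate $\sigma_i\sigma_{i-1}$, an $h$-cycle. A switch multiplies $\sigma_{i-1}\sigma_i$ by $(j\ j')$, which merges two cycles if $j$ and $j'$ lie in different ones. Since $h>2R$, the safe pairs always form a connected graph on $\{1,\dots,h\}$. So a safe merging switch exists until only one cycle is left. The products treated earlier are not affected.

*Step 3.* It remains to treat $A=\sigma_0\sigma_{d-1}$. A switch at level $d-1$ multiplies both $A$ and $B=\sigma_{d-2}\sigma_{d-1}$ by $(j\ j')$ and affects none of the other $d-2$ products. The signs of all $d$ products multiply to $+1$, and $d$ is even. So, whenever $B$ is an $h$-cycle, $A$ has the sign of an $h$-cycle and thus an odd number of cycles. If this number is at least three, we make two switches.

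First consider the safe pairs whose transposition splits $B$ into two cycles, each of length greater than $2R$. For each $j$ this excludes at most $5R<h/2$ choices of $j'$, so these pairs form a connected graph. Switch such a pair whose elements lie in different cycles of $A$.

Next consider the pairs that are now safe and have one element in each cycle of $B$. Any two elements of one cycle have a common safe partner in the other, so these pairs also form a connected graph. As $A$ still has at least two cycles, we can again switch a pair whose elements lie in different cycles of $A$.

Now $B$ is again an $h$-cycle, and $A$ has two cycles fewer. Repeating this proves the lemma. □

**(3.5) Theorem.** *For every multiple $d\ge12$ of six there is a braided ladder on $44d\cdot9^d$ nodes whose girth is at least $2d/3$.*

**Proof.** Choose the $\sigma_i$ as in (3.4) and put $\zeta=\bar\rho\bar\pi^{-2}$. On level $i$, the map $\zeta$ acts as the $h$-cycle $(\sigma_{i-1}\sigma_{i-2})^{-1}$, except that it goes to $(i+1,1)$ instead of returning to $(i,1)$. Starting from $(0,1)$, it therefore runs through all of level $0$, then all of level $1$, and so on.

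Put $K=d$, $m=1$ and $T=hd$, and identify $t\in\mathbb Z_T$ with $\zeta^t(0,1)$. The levels become the blocks, and $\bar\pi$ lifts to a bijection $\pi$ satisfying (2.5). The map $\rho(t)=\pi^2(t)+1$ induces $\zeta\bar\pi^2=\bar\rho$. One turn around a $\rho$-cycle advances exactly $d$ blocks. So every long picket of $M=M(\pi)$ lies on an alternating dicycle of winding number one. This gives (2.7) and one direction of (2.8).

To compare $M$ with $Q$, give both ends of the pale $p_t$ the label $t\in\mathbb Z_T$. A short picket leads from a label $t$ to $\bar\pi(t)$, and we assign to it this $\pi$-edge. A long picket leads from a label $t$ to $\bar\pi(t)+1=\bar\rho\bar\pi^{-1}(t)$, and we assign to it the path $t,\ \bar\pi^{-1}(t),\ \bar\rho\bar\pi^{-1}(t)$. An undirected cycle $C$ of $M$ with $l$ pickets thus yields a closed walk $W$ in $Q$ of length at most $2l$. Here $l\ge1$, and we allow $C$ to consist of two opposite arcs.

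The edges of $W$ contain a cycle. To see this, regard $\pi$ and $\rho$ as free generators of a group. The pickets of $C$ spell a nonempty word in $\pi$, $\rho\pi^{-1}$ and their inverses. At each label exactly one picket of each kind enters and exactly one leaves. Since $C$ uses no picket twice, the word is reduced. The elements $\pi$ and $\rho\pi^{-1}$ are also free generators, so the word is not the identity. A closed walk in a forest, however, can be reduced to a point by cancelling immediate reversals, and so spells the identity.

If $l\le d$, the cycle just found has length at most $2d$. It is not bad, so it is a $\rho$-cycle. Then $C$ has at least $d/3$ long pickets. These are pairwise disjoint, so $|C|\ge2d/3$. The same bound is obvious if $l>d$. This proves the assertion on the girth, and with it (2.6).

Finally, let $C$ be a dicycle of winding number one. Each picket advances the label by at least one block, and the total advance is $d$ blocks. Thus $l\le d$, and every $\pi$-edge of $W$ is a bridge of the subgraph traversed by $W$. A closed walk crosses a bridge equally often in both directions. Hence the $\rho$-steps of $W$, which all go forward, are balanced at every node and account for the whole advance of $d$ blocks. They therefore make up exactly one $\rho$-cycle.

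Consider a long picket of $C$ ending at label $t$, and let $j\ge0$ be the number of short pickets before the next long one. Both $t$ and $\bar\pi^{\,j-1}(t)$ lie on that $\rho$-cycle. If $j\ne1$, they are joined by a nonempty walk of bridges without immediate reversals, which is impossible. So $j=1$ in every case, and $C$ is alternating. This completes (2.8). The number of nodes is $2hd=44d\cdot9^d$. □

We can now collect the bounds.

**(3.6) Theorem.**

(a) *Every nontrivial facet of $P^n_{LO}$ has girth at most $2\log_2n$. For all sufficiently large $n$, some nontrivial facet has girth at least $\frac15\log_2n$.*

(b) *Every nontrivial facet of $P^n_{LO}$ defined by a $\{0,\frac12\}$-cut has digirth less than $2\sqrt n$. For all $n\ge14$, some such facet has digirth greater than $\sqrt{4n/3}-5$.*

*In both parts the examples are $\{0,\frac12\}$-cuts with 0/1 coefficients and cubic bipartite support.*

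**Proof.** The upper bounds are (2.2) and (2.3), together with $3<2\sqrt3$ for the 3-dicycle facets.

For the lower bound in (a), apply (3.5) and (3.2) with the largest multiple $d$ of six such that $44d\cdot9^d\le n$. Then $d=(1-o(1))\log_2n/\log_29$, and $2/(3\log_29)>1/5$.

For the lower bound in (b), apply (3.3) with the largest $h$ such that $2h(6h+1)\le n$. Then $n<2(h+1)(6h+7)<\frac34(4h+5)^2$, so $4h>\sqrt{4n/3}-5$. □

## 4. Final remarks

Theorem (3.6) shows how far the degree condition of GJR can be strengthened. There are facets in whose support every node has degree exactly three and every neighbourhood of a prescribed radius is a tree. Hence no fixed cycle length suffices in a cutting plane method. The equations, the trivial facets and all facets of girth at most $g$ describe $P^n_{LO}$ for $n\le2^{g/2}$. For large $g$, they fail to do so for every $n>2^{5g}$.

Facets without short dicycles appear at moderate sizes. For $h=2$, Theorem (3.3) gives a facet on 52 nodes with 78 arcs, right-hand side 71 and no dicycle of length below eight. Here subscripts are taken modulo 26, and the pales are $(u_t,w_{t+7})$ for even $t$ and $(u_t,w_{t+5})$ for odd $t$.

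The upper bound in (3.6)(b) is proved only for $\{0,\frac12\}$-cuts. Its proof depends on the fact that at most one term of (2.4) is positive at a root. We do not know whether other facets can have digirth of larger order than $\sqrt n$.
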